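# The Information Cost of Learning Auxiliary Task Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary tasks can stand in for missing labels. Shi et al. (2020) treat a weighted product of $K$ auxiliary likelihoods as a prior, and choose the weights to minimize the information that the main task still requires. The weights, however, must themselves be learned from the main task. We determine the worst-case cost of this step, defined as the minimax excess information over the best fixed weights in the simplex. Let $D$ be the Chernoff information of the auxiliary tasks, which bounds what reweighting can save over the best single task. With two tasks, the worst-case cost lies between $\log(2D+1)$ and $\log(2D+2)$. With $K\ge3$ tasks, it is $D+\log K-o(1)$ as $D\to\infty$, so learning the weights can consume the whole saving. When the KL divergence between any two weighted priors is at most $B$, we find the worst-case cost up to an additive $O(K)$, for all $K$, $D$ and $B$. For $K\ge3$ and $D\ge2(K-2)\log\log(eB/D)$, it is
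$$\frac{K-1}{2}\log\Big(1+\frac DK\Big)+(K-2)\log\log\frac{eB}{D}+O(K).$$
The upper bounds hold for arbitrary positive, normalizable likelihoods in any dimension. They concern information and make no claim about computation.

## 1 Introduction

Labels are often the scarcest resource in supervised learning. A common remedy is to train the main task together with auxiliary tasks and to adjust their weights during training [5, 10].

Shi et al. [17] give this practice an information-theoretic goal. The weighted auxiliary likelihoods form a surrogate prior $p_\alpha$. By a formula of Baxter [2], a task drawn from a true prior $p^*$ then requires $\mathrm{KL}(p^*\|p_\alpha)+H(p^*)$ nats. Their algorithm, ARML, seeks the weights that minimize this quantity.

Baxter's formula applies to a prior fixed before any label is seen, whereas the weights are fitted to the labels. Theorem 1 of [17] bounds the quality of the fitted prior, but it does not charge for the information spent on fitting. This leaves open how closely any reweighting method can approach the requirement of the best weights.

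In this work, we answer that question in the worst case over auxiliary tasks and true priors. The starting point comes from universal coding: *when information is counted, a learner that tunes its weights on the fly behaves like one fixed prior.* We bound the cost of the best such prior using two quantities. The *conflict* $D$ measures how far the auxiliary tasks are from agreeing. The *diameter* $B$ measures how much a wrong choice of weights can lose.

For two tasks the cost is at most logarithmic in $D$, whatever $B$ is. For three tasks it can be linear in $D$, even with convex losses in the plane. Our main theorem gives the transition between the two behaviors. A uniform grid over the weights costs order $K\log B$. We show that, for $K\ge3$, the true dependence on the diameter is $(K-2)\log\log(eB/D)$ until this term reaches $D$.

## 2 Learning with Minimal Data when the Weights Are Unknown

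Let $p_1,\dots,p_K$ be positive probability densities on a $\sigma$-finite measure space $\Theta$. For $\alpha$ in the probability simplex, define
$$p_\alpha=\frac1{Z(\alpha)}\prod_{k=1}^Kp_k^{\alpha_k},\qquad \phi(\alpha)=-\log Z(\alpha).$$
The surrogate priors of [17], whose weights sum to $K$, correspond to $p_k(\theta)\propto p(\mathcal T_{a_k}\mid\theta)^K$. The function $\phi$ is concave by Hölder's inequality and continuous by dominated convergence. It vanishes at the vertices.

A true prior is any density $p^*$ with $\mathrm{KL}(p^*\|p_k)<\infty$ for all $k$. Logarithms are natural. The letters $c,C$ denote positive absolute constants, and the constants in $O(\cdot)$ and $\asymp$ are also absolute.

### 2.1 How Much Can We Save: Known Weights

Define the **conflict** and the **diameter** of the auxiliary tasks by
$$D=\max_\alpha\phi(\alpha),\qquad B=\sup_{\alpha,\beta}\mathrm{KL}(p_\alpha\|p_\beta).$$
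For $K=2$, the conflict is the classical Chernoff information. The **gain** of reweighting over the best single task is
$$G(p^*)=\min_k\mathrm{KL}(p^*\|p_k)-\min_\alpha\mathrm{KL}(p^*\|p_\alpha).$$
Expanding the logarithm gives the known identity [9, 1]
$$\mathrm{KL}(p^*\|p_\alpha)=\sum_k\alpha_k\mathrm{KL}(p^*\|p_k)-\phi(\alpha).$$
Hence, for every true prior,
$$G(p^*)\le D\le\max_k\mathrm{KL}(p^*\|p_k).$$
So $D$ bounds the saving, and it is small whenever every auxiliary task is related to the main task. Taking $p^*=p_1$ shows that $D\le B$.

The diameter can be much larger, since it can grow with the amount of auxiliary data. If each auxiliary task has at most $N$ examples with losses in $[0,b]$, then $B\le2KNb$ (see (4) in Appendix A.1).

### 2.2 How Much Must We Pay: Unknown Weights

Define the **cost of learning the weights** as
$$R=\inf_q\sup_{p^*}\Big[\mathrm{KL}(p^*\|q)-\min_\alpha\mathrm{KL}(p^*\|p_\alpha)\Big],$$
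where $q$ ranges over all probability densities. Write $\hat p(\theta)=\max_\alpha p_\alpha(\theta)$. The next lemma is Shtarkov's argument [18] in our setting.

**Lemma 1.** *We have $R=\log\int\hat p$. Moreover:*

*(a) For any main-task likelihood and any data, the Bayes learner with prior $e^{-R}\hat p$ has cumulative log loss at most $R$ above that of the Bayes learner with any $p_\alpha$.*

*(b) Suppose $\Theta$ is finite, and noiseless labels on a fixed sequence of inputs identify $\theta$. Then every sequential learner has, for some $\theta$, cumulative log loss at least $R$ above that of the Bayes learner with the best $p_\alpha$.*

Part (b) covers learners that know the auxiliary tasks completely and refit the weights after every label.

### 2.3 Main Results

Let $R_K(D,B)$ be the supremum of $R$ over all families of $K$ tasks with conflict at most $D$ and diameter at most $B$. Write $R_K(D)=R_K(D,\infty)$. All lower bounds in this subsection use finite $\Theta$, so Lemma 1(b) applies to them.

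**Theorem 1 (Two tasks).** *For every $D>0$,*
$$\log(2D+1)\le R_2(D)\le\log(2D+2).$$
*Furthermore, for any two tasks there is one prior $q$ such that, for every $p^*$,*
$$\mathrm{KL}(p^*\|q)-\min_\alpha\mathrm{KL}(p^*\|p_\alpha)\le2\log\big(2+G(p^*)\big)+2.\tag{1}$$

With two tasks, a single learner therefore keeps all but a logarithmic part of whatever gain is available. This fails as soon as there is a third task.

**Theorem 2 (Three or more tasks).** *For every $K\ge3$ and $D>0$,*
$$\log\big(K(e^D-1)+1\big)\le R_K(D)\le D+\log K.$$

The upper bound is achieved by the uniform mixture of $p_1,\dots,p_K$, which only selects among single tasks. On the hard instances, no reweighting method improves on its worst-case cost by more than $o(1)$ as $D\to\infty$.

**Theorem 3 (Bounded diameter).** *Let $0<D\le B<\infty$ and $\ell=\log(eB/D)$. For $K\ge3$, put*
$$h=\min\{D,(K-2)\log\ell\},\qquad \Psi=h+\frac{K-1}2\log\Big(1+\frac{D-h}K\Big).$$
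*Then*
$$|R_K(D,B)-\Psi|\le CK.$$
*If $D\ge2(K-2)\log\ell$, the lower bound holds even when $p^*$ is required to be one of the surrogate priors. For $K=2$,*
$$R_2(D,B)=\tfrac12\log(1+D)+\tfrac12\log\min\{\ell,1+D\}+O(1).$$

The error term hides the range $D\lesssim K$. One more construction gives the order of the cost there too.

**Corollary 1.** *For $K\ge3$ and $\log K\le D\le B<\infty$,*
$$R_K(D,B)\asymp\min\Big\{D,\;K\log\Big(1+\frac{D\ell}K\Big)\Big\}.$$

Thus the worst-case cost is a constant fraction of the conflict until $D$ exceeds about $K\log(1+\ell)$. With many tasks, this already happens at $B=D$. With few tasks and large conflict, it requires a diameter that is doubly exponential in $D/K$.

### 2.4 Proof Approach

For the upper bound in Theorem 3, we dominate $\hat p$ by a finite mixture of surrogate priors. This raises three problems.

- **Low Gain (P1).** The bound must saturate at $D$. Parameters where reweighting gains at most $h$ are covered by the single tasks. The remaining parameters see a conflict of only $D-h$.
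- **Curvature (P2).** Split the weights into dyadic cells. A uniform grid in a cell loses a factor of two in the coefficient of $\log D$. We avoid this by discretizing the weights and the log-likelihood ratios together.
- **Scales (P3).** There are about $\ell^{K-1}$ cells, but the cells on one diagonal share a single budget of conflict. Only the roughly $\ell^{K-2}$ diagonals count.

The lower bounds place parameters on many diagonals at once. With two tasks there is only one diagonal at each end of the simplex, which explains the difference between Theorems 1 and 2. Full proofs are in Appendix A.

## 3 Examples

### 3.1 Three Tasks Can Hide Every Label in Their Weights

**Proposition 1.** *For each integer $m\ge2$ there are three auxiliary tasks with $D\le m\log2+\log(2m)$, and a main task with binary labels on $m$ inputs, such that:*

1. *Each of the $2^m$ labelings has probability at least $1-1/m$ under some surrogate prior.*
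2. *Every prior $q$ satisfies $\mathrm{KL}(p_\alpha\|q)\ge(m-2)\log2$ for some $\alpha$.*

*With two auxiliary tasks, property 1 forces $D\ge2^{m-2}-1$.*

A learner given the right weights needs no labels here. For a uniformly random labeling, a learner that is not given them and sees $t\le m$ labels makes at least $(m-t)/2$ mistakes on average. This is no better than learning without auxiliary tasks.

### 3.2 Convex Losses Can Have Linear Cost

**Proposition 2.** *For every $D>0$ there are three log-concave densities on $[0,1]^2$ with conflict at most $D$ and $R\ge D/2-\log10$. One is uniform, and the other two come from weighted hinge losses.*

### 3.3 Gaussian Tasks Have at Most Logarithmic Cost

Appendix A.3 of [17] assumes Gaussian tasks with a common covariance. The next bound allows arbitrary covariances.

**Proposition 3.** *If $p_1,\dots,p_K$ are nondegenerate Gaussians in any dimension, then $R\le\frac32K\log(1+D)+CK$.*

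## 4 Related Work

**Learning source weights from few labels.** For bounded losses and targets close to a mixture of the sources, Mansour et al. [11] show that choosing $K$ weights from $m$ target labels adds risk of order $\sqrt{K/m}$, up to logarithms. Wegel et al. [19] refine this through covering numbers of the Pareto front. Other limits on adaptation to sources appear in [4, 8]. These works study prediction or estimation risk. We study the information requirement used in [17], where the auxiliary log-likelihoods may be unbounded.

**Logarithmic pooling.** The surrogate prior is a logarithmic opinion pool. Heskes [9] selects its weights by KL divergence, and Balsubramani [1] studies $\phi$ as a divergence among several distributions. Neyman and Roughgarden [14] learn the weights online with $O(\sqrt T\log T)$ expected regret over $T$ rounds. They assume calibrated experts, and their bound depends on the number of outcomes. Their learner chooses weights before seeing the forecasts, whereas ours knows the densities in advance.

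**Universal coding.** The surrogate priors form an exponential family, and $e^R$ is its Shtarkov integral [18]. Grünwald and Harremoës [7] study when such integrals are finite. Mourtada [13] evaluates them for Gaussian location families with convex parameter sets, which covers tasks with a common covariance. For $t$ observations from a fixed regular family with $K-1$ parameters, Rissanen [16] obtains $\frac{K-1}2\log t$ plus a family-dependent constant, asymptotically. Taking $t$-fold products multiplies both $D$ and $B$ by $t$. Theorem 3 therefore gives an upper bound with the same leading term for every $t$, uniformly over families with given conflict and diameter. We know of no earlier determination of the worst case in terms of these quantities.

**Convex approximation.** Lemma 2 below adapts the polytope approximations of Dudley [6] and of Bronshtein and Ivanov [3], using Minty's parametrization of monotone sets [12]. Saving one dimension in a geometric grid is familiar from approximate Pareto sets [15]. The additional step here is to share the conflict along each diagonal, so that both savings hold at once.

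## 5 Conclusion

We have determined, up to $O(K)$ nats, how closely any learner can approach the information requirement of the best auxiliary task weights in the worst case. With two tasks the cost is at most logarithmic in the conflict. With three or more it can be as large as the whole saving, and the diameter controls the transition through a double logarithm. Our priors are built from the partition function, so whether an efficient algorithm attains these bounds remains open. So does the best constant in Proposition 2.

## References

[1] A. Balsubramani. Information from coincidences. arXiv:2606.25042, 2026.

[2] J. Baxter. A Bayesian/information theoretic model of learning to learn via multiple task sampling. *Machine Learning*, 28, 1997.

[3] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

[4] A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

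[5] Y. Du et al. Adapting auxiliary losses using gradient similarity. arXiv:1812.02224, 2018.

[6] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

[7] P. Grünwald and P. Harremoës. Regret and Jeffreys integrals in exp. families. arXiv:0903.5399, 2009.

[8] S. Hanneke and M. Xu. When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774, 2026.

[9] T. Heskes. Selecting weighting factors in logarithmic opinion pools. *NIPS 10*, 1998.

[10] X. Lin, H. Baweja, G. Kantor, and D. Held. Adaptive auxiliary task weighting for reinforcement learning. *NeurIPS*, 2019.

[11] Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, and K. Wu. A theory of multiple-source adaptation with limited target labeled data. arXiv:2007.09762, 2020.

[12] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

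[13] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

[14] E. Neyman and T. Roughgarden. No-regret learning with unbounded losses: The case of logarithmic pooling. arXiv:2202.11219, 2022.

[15] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

[16] J. Rissanen. Fisher information and stochastic complexity. *IEEE Transactions on Information Theory*, 42, 1996.

[17] B. Shi, J. Hoffman, K. Saenko, T. Darrell, and H. Xu. Auxiliary task reweighting for minimum-data learning. *NeurIPS*, 2020.

[18] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

[19] T. Wegel, F. Di Gennaro, G. So, and F. Yang. Hedging on the frontier: Learning new tasks with few samples. arXiv:2605.30997, 2026.

## A Proofs

Write $S=\int\hat p$ and $n=K-1$.

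### A.1 Proof of Lemma 1 and Basic Tools

A geometric mean is at most the maximum, so
$$\hat p\le e^D\max_kp_k,\qquad 1\le S\le Ke^D.\tag{2}$$

*Proof of Lemma 1.* The prior $q=\hat p/S$ satisfies $q\ge p_\alpha/S$ for all $\alpha$. This gives $R\le\log S$. Integrating the same inequality against the main-task likelihood gives (a), with $\log S$ in place of $R$.

Conversely, fix $q$ and $\epsilon>0$. The set $\{\hat p\ge Sq\}$ has positive measure. By continuity, $\hat p$ is a supremum over countably many weights. So for some $\alpha$ there is a set of positive measure on which $p_\alpha\ge e^{-\epsilon}Sq$ and all $\log(p_j/p_k)$ are bounded. Conditioning $p_\alpha$ on this set gives a true prior with excess at least $\log S-\epsilon$. Thus $R=\log S$.

For (b), let $q(\theta)$ be the product of the probabilities that the learner assigns to the successive labels of $\theta$. These label sequences are distinct, so $\sum_\theta q(\theta)\le1$, and $q(\theta)\le\hat p(\theta)/S$ for some $\theta$. The Bayes learner with prior $p_\alpha$ assigns that sequence probability $p_\alpha(\theta)$. For a randomized learner, Jensen's inequality gives the same bound in expectation. ∎

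**Constructing tasks.** Since $Z(\alpha)\ge\int\min_kp_k$,
$$D\le-\log\int\min_kp_k.\tag{3}$$
Our examples have the form $p_k\propto we^{-E_k}$ with losses $E_k\ge0$. Then $p_\alpha\propto we^{-E_\alpha}$, where $E_\alpha=\sum_k\alpha_kE_k$. If $w$ is a probability density and all $E_k\le M$, then $we^{-E_\alpha}\le p_\alpha\le we^M$. Hence
$$D\le-\log w\{E_1=\dots=E_K=0\},\qquad B\le2M.\tag{4}$$

**Coordinates of a parameter.** For each $\theta$, choose a *base* $j$ maximizing $p_j(\theta)$, and weights $a$ maximizing $p_a(\theta)$. Once $j$ is fixed, we identify a weight vector with its $n$ coordinates other than $j$. Put
$$g=\log\frac{\hat p(\theta)}{p_j(\theta)},\qquad z_k=\log\frac{p_j(\theta)}{p_k(\theta)}\quad(k\ne j),\qquad \delta=\langle a,z\rangle.$$
All of these are nonnegative. For every weight vector $\beta$,
$$\log\frac{\hat p(\theta)}{p_\beta(\theta)}=g+\langle\beta,z\rangle-\phi(\beta)\ge0,\qquad\text{and}\qquad g+\delta=\phi(a)\le D.\tag{5}$$
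We also have
$$z_k\le B\quad\text{whenever }a_k>0.\tag{6}$$
To see this, note that $\phi$ is smooth on the relative interior of each face of the simplex. Stationarity at $a$ gives $\log(p_i/p_k)(\theta)=\mathbb E_{p_a}\log(p_i/p_k)$ for any two tasks $i,k$ with positive weight. Average over $i$ with these weights and add $\phi(a)$. The result is $g+z_k=\mathrm{KL}(p_a\|p_k)\le B$.

We use these choices only to prove pointwise inequalities, so they need not be measurable.

### A.2 Proofs of Theorems 1 and 2

**Upper bounds.** The upper bound in Theorem 2 is (2).

For $K=2$, let $f_s=p_1^{1-s}p_2^s$ and $p_{(s)}=e^{\phi(s)}f_s$. The function $\phi$ is continuous, concave and zero at both ends. It is therefore absolutely continuous, with $\int_0^1|\phi'|\le2D$. If $p_1(\theta)\ge p_2(\theta)$, then $f_s(\theta)$ is nonincreasing in $s$. At such a point, for every $a\in[0,1]$,
$$p_{(a)}=f_a\Big(1+\int_0^a\phi'(s)e^{\phi(s)}ds\Big)\le p_1+\int_0^1|\phi'(s)|\,p_{(s)}\,ds.$$
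The other case is symmetric. Thus $\hat p\le p_1+p_2+\int_0^1|\phi'(s)|p_{(s)}ds$, and $S\le2+2D$.

**Proof of (1).** Group the parameters by their base $j$ and by $r=\lfloor g\rfloor$. Take $\theta,\theta'$ in one group with $a'\le a$. The affine function $s\mapsto g-g'+s(z-z')$ is at most $1$ at $s=0$. By (5), it is at most $0$ at $s=a$. Its value at $a'$, which equals $\log(\hat p/p_{a'})(\theta)$, is therefore at most $1$.

Let $b_{j,r}$ be the infimum of $a$ over the group, chosen arbitrarily if the group is empty. By continuity, $\hat p\le e\,p_{b_{j,r}}$ on the group. The prior
$$q=\sum_{j=1}^2\sum_{r\ge0}\frac{p_{b_{j,r}}}{2(r+1)(r+2)}$$
then satisfies $\log(\hat p/q)\le2\log(2+g)+2$ everywhere.

Given $p^*$, let $\alpha$ be its best weights and put $u=\mathbb E_{p^*}\log(\hat p/p_\alpha)\ge0$. Since $g\le\log(\hat p/p_k)$ for both $k$, we have $\mathbb E_{p^*}g\le G(p^*)+u$. By Jensen's inequality, the left side of (1) is at most $2\log(2+G(p^*)+u)+2-u$. This expression is nonincreasing in $u\ge0$, which proves (1).

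**Lower bounds.** Fix $0<D_0<D$ and an integer $N\ge1$. Let $\Theta=\{o\}\cup([K]\times[N])$. Set $w(o)=e^{-D_0}$ and $w(j,i)=w_i$, where the $w_i>0$ sum to $1-e^{-D_0}$. Read task indices modulo $K$, and define $E_k(o)=0$ and
$$E_k(j,i)=\begin{cases}0&k=j,\\ Q^{2i}&k=j+1,\\ Q^{2(N+1-i)}&\text{otherwise.}\end{cases}$$
Let $p_k\propto we^{-E_k}$ and send $Q\to\infty$. Each normalizer tends to $1$, so $p_k(o)\to e^{-D_0}$. By (3), the conflict is eventually below $D$. Uniform weights show that $\hat p(o)\to1$.

*Two tasks.* Put $F_i=e^{-D_0(1-i/N)}$ and $w_i=F_i-F_{i-1}$. Give weight $Q^{-2i-1}$ to task $j+1$ and the rest to task $j$. The weighted loss tends to $0$ on $\{o,(j,1),\dots,(j,i)\}$ and to infinity elsewhere. So the probability of $(j,i)$ tends to $w_i/F_i=1-e^{-D_0/N}$, and
$$\liminf_{Q\to\infty} S\ge1+2N(1-e^{-D_0/N}).$$
Letting $N\to\infty$ and $D_0\to D$ gives $1+2D$.

*Three or more tasks.* Take all $w_i$ equal. Give weight $Q^{-2i-1}$ to task $j+1$, weight $Q^{-2(N+1-i)-1}$ to task $j+2$, and the rest to task $j$. The weighted loss at $(j,i')$ is
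$$Q^{2(i'-i)-1}+Q^{2(i-i')-1}.$$
It tends to $0$ if $i'=i$ and to infinity otherwise. The loss also tends to infinity at every $(j',i')$ with $j'\ne j$. Therefore
$$p_\alpha(j,i)\to\frac{w_1}{w_1+e^{-D_0}}.\tag{7}$$
Summing gives $\liminf_Q S\ge1+K(1-e^{-D_0})/(w_1+e^{-D_0})$. Letting $N\to\infty$ and $D_0\to D$ gives $1+K(e^D-1)$. ∎

### A.3 Upper Bound in Theorem 3 (P1–P3)

Define $h$ by the same formula when $K=2$, so that $h=0$ in that case. Put $D'=D-h$. Say that $\beta$ *serves* $\theta$ if $\hat p(\theta)\le e^{3n}p_\beta(\theta)$.

**Low gain (P1).** If a finite set $\mathcal N$ serves every parameter with $g>h$, then
$$\hat p\le e^h\sum_kp_k+e^{3n}\sum_{\beta\in\mathcal N}p_\beta,\qquad S\le Ke^h+e^{3n}|\mathcal N|.\tag{8}$$
If $h=D$, no such parameters exist and we are done. Otherwise $e^h=\ell^{n-1}$. Fix one of the $K$ bases, and consider only parameters with this base and with $g>h$.

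Let $\eta=e^{-2\ell}/n$. Since $D\le D'+n\log\ell\le(D'+n)e^\ell$,
$$n\eta B=De^{-\ell-1}\le D'+n.\tag{9}$$
For each coordinate, let $i_k$ be the least nonnegative integer with $a_k\le u_k:=2^{i_k}\eta$. We call the vector $i$ the *cell* of $\theta$. Always $u_k\le2a_k+\eta$, and $u_k<2a_k$ when $i_k\ge1$. Put $\bar z_k=z_k\mathbf 1\{a_k>0\}$.

**Curvature (P2).**

**Lemma 2.** *Let $t\ge1$. The parameters in one cell that satisfy $\langle u,\bar z\rangle\le nt$ can be served by at most $(33\sqrt t)^n$ weight vectors.*

*Proof.* Define $v\in\mathbb R^n$ by
$$v_k=\sqrt t\,\frac{a_k}{u_k}-\frac{u_k\bar z_k}{\sqrt t}.$$
Then $\|v\|_1\le2n\sqrt t$. Classify the parameters by the support of $a$ and by the unit lattice cube containing $v$. Every such cube lies in the $\ell_1$ ball of radius $3n\sqrt t$, whose volume is $(6n\sqrt t)^n/n!\le(6e\sqrt t)^n$. So there are at most $(12e\sqrt t)^n\le(33\sqrt t)^n$ classes.

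For $\theta,\theta'$ in one class, (5) and the equality of supports give
$$\log\frac{\hat p(\theta)}{p_{a'}(\theta)}+\log\frac{\hat p(\theta')}{p_a(\theta')}=-\langle a-a',\bar z-\bar z'\rangle\le\frac14\|v-v'\|_2^2\le\frac n4.$$
The first inequality is $-4xy\le(x-y)^2$ in each coordinate. Both terms on the left are nonnegative. Hence the weights of any one member serve the whole class. ∎

**Scales (P3).** A *diagonal* is a sequence of cells $i^0+s\mathbf 1$, $s=0,1,\dots$, with $\min_ki^0_k=0$. Every cell lies on exactly one diagonal.

An occupied cell has $\sum_ku_k\le3$, and so does the first cell of its diagonal. That first cell therefore satisfies $1\le e^{3n}\prod_ke^{-nu_k}$. Also,
$$\sum_{i\ge0}\exp(-2^ie^{-2\ell})\le\frac{2\ell}{\log2}+2\le5\ell.$$
Choose a zero coordinate of $i^0$ and sum over the others. This bounds the number of occupied diagonals by
$$ne^{3n}(5\ell)^{n-1}.\tag{10}$$

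Fix a diagonal. We divide its parameters into three kinds.

*(i) The first cell, $s=0$.* By (5), (6) and (9),
$$\langle u,\bar z\rangle\le2\delta+n\eta B\le3D'+n.$$
Lemma 2 serves this cell with $C^n(1+D'/n)^{n/2}$ vectors.

*(ii) Parameters with $s\ge1$ and $\delta\le n$.* Group them by $\lfloor(g-h)/n\rfloor$, which gives at most $1+D'/n$ groups. In each group choose $\theta'$ with the smallest $s$. Every member $\theta$ satisfies $a'\le2a$ coordinatewise and $\phi(a')\ge g'\ge g-n$. By (5),
$$\log\frac{\hat p(\theta)}{p_{a'}(\theta)}\le g+2\delta-(g-n)\le3n.$$
So one vector serves each group.

*(iii) Parameters with $s\ge1$ and $\delta>n$.* For each cell $s$ containing such parameters, let $\delta_s$ be the supremum of their values of $\delta$. Choose a representative with $\delta\ge\delta_s/2$.

If $\theta,\theta'$ represent cells $s$ and $s'\ge s+2$, then $a\le a'/2$ coordinatewise. By (5),
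$$g+\delta=\phi(a)\le g'+\langle a,z'\rangle\le g'+\delta'/2.$$
Among cells of the same parity, the intervals $(g+\delta/2,\,g+\delta]$ of the representatives are therefore disjoint. They lie in $(h,D]$ and have lengths at least $\delta_s/4$. Consequently
$$\sum_s\delta_s\le8D'.\tag{11}$$
Lemma 2 applies to cell $s$ with $t=2\delta_s/n$. For $n\ge2$, the total number of vectors is at most
$$33^n\sum_s(2\delta_s/n)^{n/2}\le33^n(16D'/n)^{n/2}.$$

**Conclusion for $K\ge3$.** Each diagonal needs at most $C^n(1+D'/n)^{n/2}$ vectors. Multiplying by (10) and by the $K$ bases gives
$$|\mathcal N|\le C^K\ell^{n-1}(1+D'/K)^{n/2}=C^Ke^\Psi.$$
By (8), $R\le\Psi+CK$.

**Conclusion for $K=2$.** Each base has one diagonal, with at most $C\ell$ occupied cells. Kind (i) needs $C\sqrt{1+D}$ vectors. Kind (iii) needs $C\sqrt{\ell D}$, by (11) and Cauchy–Schwarz. Kind (ii) needs at most $1+D$ vectors, and also at most $C\ell$, by applying Lemma 2 with $t=2$ in each cell. Thus $S\le C\sqrt{\ell(1+D)}$. Combining this with $S\le2+2D$ proves the upper bound. ∎

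### A.4 Lower Bound in Theorem 3

**Construction.** Fix integers $m,L\ge1$ and a set $X\subseteq\{0,\dots,mL-1\}^n$ of size $N\ge1$. Let $r$ be the difference between the largest and smallest values of $\sum_kx_k$ on $X$. On $\Theta=X\cup\{o\}$, define a probability vector $w$ by
$$w(x)\propto\exp\Big(m\sum_kx_k\Big),\qquad w(o)=e^{-nm^2}\min_Xw.$$
Let all losses vanish at $o$. Set $E_K=0$, and set $E_k(x)=nm^2e^{x_k/m}$ for $k\le n$. By (4),
$$\text{conflict}\le\log(N+1)+mr+nm^2,\qquad\text{diameter}\le2nm^2e^L.\tag{12}$$

For $x\in X$, put $\alpha_k(x)=e^{-x_k/m}/n$ for $k\le n$, and give the remaining weight to task $K$. For $x'\in X$, write $s_k=(x'_k-x_k)/m$. Then
$$\frac{p_{\alpha(x)}(x')}{p_{\alpha(x)}(x)}=\exp\Big(-m^2\sum_k(e^{s_k}-1-s_k)\Big)\le e^{-\|x'-x\|_1/3}.\tag{13}$$
Here we used $e^s-1-s\ge\frac13\min\{s^2,|s|\}$ and the fact that $ms_k$ is an integer.

We have $\sum_{j\in\mathbb Z}e^{-|j|/3}<7$ and $p_{\alpha(x)}(o)\le p_{\alpha(x)}(x)$. Hence $p_{\alpha(x)}(x)\ge1/(7^n+1)\ge8^{-n}$, and
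$$R\ge\log N-n\log8.\tag{14}$$

**Parameters for $K\ge3$.** Note that $\Psi\le h+D'/2\le D$. If $D<24K$, there is nothing to prove. Otherwise take
$$m=1+\big\lfloor\sqrt{D'/(24K)}\big\rfloor,\qquad L=\lfloor\ell\rfloor.$$
Then $25m^2\ge1+D'/K$, $L\ge\ell/2$, and $Km^2\le2K+D'/12\le D/6$.

Divide the possible values of $\sum_kx_k$ into $nL$ blocks of $m$ consecutive integers. Some block contains at least
$$\frac{(mL)^n}{nL}\ge20^{-n}e^\Psi\ge e^{\Psi-3K}$$
lattice points. Let $X$ consist of $N=\lceil e^{\Psi-3K}\rceil$ of them, so that $r<m$.

By (12), the diameter is at most $(D/3)e^\ell<B$. The conflict is at most $\log3+(\Psi-3K)_++Km^2$. If $\Psi<3K$, this is at most $\log3+D/6\le D$. Otherwise it is at most
$$\log3+h+\frac{D'}2-3K+2K+\frac{D'}{12}\le D-\frac{5D'}{12}.\tag{15}$$
The tasks are thus admissible, and (14) gives $R\ge\Psi-6K$.

**True priors within the family.** Suppose also that $D\ge2(K-2)\log\ell$, so that $D'\ge D/2$. Divide $w(o)$ by $1+\log N$ and renormalize. This changes nothing if $N=1$. Otherwise it adds at most $\log(1+D)\le5D/24$ to the conflict bound, which (15) allows. Inequality (13) and the diameter bound are unchanged.

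Draw $x$ uniformly from $X$ and draw $\theta\sim p_{\alpha(x)}$. Then $\Pr(\theta=o)\log N\le1$. Let $Y=\|\theta-x\|_1$, with $Y=0$ when $\theta=o$. By (13), $\mathbb Ee^{Y/6}\le1+13^n$, so $\mathbb EY\le Cn$.

Given $\theta\ne o$, code $x$ with the subprobability $7^{-n}e^{-\|\theta-x\|_1/3}$. Given $\theta=o$, code it uniformly. This shows that
$$H(x\mid\theta)\le1+n\log7+\tfrac13\mathbb EY\le CK.$$
For every $q$, it follows that
$$\max_x\mathrm{KL}(p_{\alpha(x)}\|q)\ge I(x;\theta)\ge\log N-CK\ge\Psi-(C+3)K.$$

**Parameters for $K=2$.** We may assume $D\ge6$. Take
$$L=\lfloor\min\{\ell,D/6\}\rfloor,\qquad m=\lfloor\sqrt{D/(6L)}\rfloor,\qquad X=\{0,\dots,mL-1\}.$$
By (12), the conflict is at most $3m^2L\le D$ and the diameter is at most $(D/3)e^\ell<B$. By (14),
$$S\ge mL/8\ge c\sqrt{(1+D)\min\{\ell,1+D\}}.\qquad∎$$

### A.5 Proof of Corollary 1

We first show that $R_K(D,D)\ge c\min\{D,K\}$. Put $\epsilon=\min\{D,n\}/(3n)$. Let $w$ be the product Bernoulli$(\epsilon)$ law on $\{0,1\}^n$. Set $E_K=0$ and $E_k(\theta)=n\theta_k$ for $k\le n$.

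Each $p_\alpha$ is a product law with means at most $\epsilon$. Since $p_\alpha\le w/w(0)$ and $p_\beta\ge we^{-E_\beta}$,
$$\mathrm{KL}(p_\alpha\|p_\beta)\le-n\log(1-\epsilon)+n\epsilon\le3n\epsilon\le D.$$
So the diameter, and hence the conflict, is at most $D$. The weights $\alpha_k\in\{0,1/n\}$ for $k\le n$ can be chosen independently. Therefore
$$S\ge\Big(\epsilon+\frac{1-\epsilon}{1-\epsilon+\epsilon/e}\Big)^n\ge(1+\epsilon/3)^n,$$
which proves the claim.

If $\log K\le D\le K$, this bound and (2) give $R_K(D,B)\asymp D$. The expression in the corollary also has order $D$.

If $D\ge K$, this bound and Theorem 3 give $R_K(D,B)\asymp\Psi+K$. We have $\Psi\le\min\{D,2K\log(1+D\ell/K)\}$, and $K$ is at most a constant times this minimum. For the reverse inequality, either $\Psi\ge h\ge D/2$, or
$$\Psi\ge(K-2)\log\ell+\frac{K-1}2\log\Big(1+\frac D{2K}\Big)\ge\frac K6\log\Big(1+\frac{D\ell}K\Big).\qquad∎$$

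### A.6 Proofs for the Examples

**Proposition 1.** Use the construction of Appendix A.2 with $K=3$, $N=2^m$ and $e^{D_0}=1+m2^m$. Let $(j,i)$ produce the $i$-th labeling, and let $o$ produce any labeling. For large $Q$, the conflict is at most $\log(2m2^m)$. The limit in (7) is $m/(m+1)>1-1/m$, which gives property 1.

Any $q$ assigns probability at most $2^{-m}$ to some $(j,i)$. Take the weights for that point and apply data processing to its indicator. This gives $\mathrm{KL}(p_\alpha\|q)\ge(1-1/m)m\log2-\log2$, which is property 2.

For any family of tasks, property 1 implies $S\ge2^{m-1}$, because different labelings correspond to disjoint sets of parameters. With two tasks, Theorem 1 then gives $2D+2\ge2^{m-1}$. ∎

**Proposition 2.** Let $N=\lfloor e^{D/2}\rfloor$, let $w$ be uniform on $[0,1]^2$, and write $\theta=(x,y)$. Define the convex losses $E_3=0$ and
$$E_1=\sum_{i=1}^NQ^{2i}(Ny-ix-1)_+,\qquad E_2=\sum_{i=1}^NQ^{2(N+1-i)}(ix-Ny-1)_+.$$
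All three vanish on $[0,1/N]^2$. By (4), the conflict is at most $2\log N\le D$.

For each $i$, take $\alpha_1=Q^{1-2i}$ and $\alpha_2=Q^{1-2(N+1-i)}$. As $Q\to\infty$, the weighted loss tends to $0$ on the strip $\{|Ny-ix|\le1\}$ and to infinity outside it. So $p_\alpha$ converges pointwise to the uniform density on this strip, whose area is at most $2/N$.

The $N$ strips cover the triangle $\{y\le x\}$. By Fatou's lemma, $\liminf_QS\ge N/4$. For large $Q$, we get $R\ge\log(N/5)\ge D/2-\log10$. ∎

**Proposition 3.** We may assume $D>0$ and, by Theorem 1, $K\ge3$. Every $p_\alpha$ is Gaussian. Since $e^{-D}\le Z\le1$,
$$\int\sqrt{p_\alpha p_\beta}=\frac{Z((\alpha+\beta)/2)}{\sqrt{Z(\alpha)Z(\beta)}}\ge e^{-D}.$$
After an affine change of variables, $p_\beta$ is standard normal and $p_\alpha=\bigotimes_iN(\nu_i,\lambda_i)$. Write $e^{-b_i}$ for the factor that coordinate $i$ contributes to the integral above. Then $b_i\ge0$, $\sum_ib_i\le D$, and
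$$e^{4b_i}=\frac{(1+\lambda_i)^2}{4\lambda_i}\exp\Big(\frac{\nu_i^2}{1+\lambda_i}\Big)\ge1+\frac{(\lambda_i-1)^2}{4\lambda_i}+\frac{\nu_i^2}4.$$
Using $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$, we obtain
$$\mathrm{KL}(p_\alpha\|p_\beta)\le2\sum_i(e^{4b_i}-1)\le2(e^{4D}-1)\le8De^{4D}.$$
Thus $\ell\le4(1+D)$, and Theorem 3 gives the claim. ∎
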